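\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\par\noindent{\sl Proof.}\ }{\hfill$\square$\par\smallskip}

\begin{document}

\title{Channel combining and splitting for asymptotically optimal reliability near capacity in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a channel with capacity $C$ and dispersion $V>0$, the best error exponent at rate $R$ is asymptotic to $(C-R)^2/2V$ as $R\to C$. The multi-level concatenated codes of Blokh and Zyablov retain one quarter of this exponent. We show that all of it can be retained. For every discrete memoryless channel with $V>0$, and for the power-constrained Gaussian channel, there exist multi-level codes with worst-case linear-time encoding and decoding whose exponent, divided by the reliability function, tends to $1$ as $R\to C$. The constant in the running time depends on the rate. The proof rests on a general form of Massey's splitting of the erasure channel. For every $L$, sufficiently many copies of the channel can be combined and split, under successive cancellation and with no loss of capacity, into $L$ subchannels whose information densities are almost perfectly correlated.
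\end{abstract}

\section{Introduction}
Consider a discrete memoryless channel (DMC) $W$ with capacity $C$. An input distribution $P$, with output distribution $PW$, determines the {\sl information density}
\begin{align*}
\imath(x;y)=\ln\frac{W(y|x)}{PW(y)} .
\end{align*}
All rates are in nats. The {\sl dispersion} $V$ is the least variance of $\imath(X;Y)$ over the capacity-achieving $P$ \cite{PPV}. The {\sl reliability function} $E(R)$ is the best exponent with which the error probability of codes of rate $R$ can decay in the block length $n$. Near capacity it equals the random-coding exponent $E_r(R)$ \cite{Gallager}, and if $V>0$ then \cite{AltugWagner}
\begin{align}\label{eq:quadratic}
E(R)=(1+o(1))\,\frac{(C-R)^2}{2V},\qquad R\uparrow C .
\end{align}
The same formula holds for the additive white Gaussian noise (AWGN) channel with unit noise variance and power at most $\Gamma>0$ per codeword, with $V=\Gamma(\Gamma+2)/(2(1+\Gamma)^2)$ \cite{Shannon59}.

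The codes behind \eqref{eq:quadratic} are decoded by exhaustive search. Forney \cite{Forney} obtained a positive exponent with polynomial-time decoding, but it is only of order $(C-R)^3$. Multi-level concatenation gives the Blokh--Zyablov exponent \cite{BZ}
\begin{align*}
E_{BZ}(R)=\max_{R<r<C}\ (r-R)\left[\int_0^r\frac{dx}{E_r(x)}\right]^{-1}.
\end{align*}
The integral is asymptotic to $2V/(C-r)$, so
\begin{align*}
E_{BZ}(R)/E(R)\to 1/4,\qquad R\uparrow C .
\end{align*}
Both exponents can be approached in linear time \cite{BargZemor,GI,WangLuo}. We know of no published polynomial-time result with a larger limit for general DMCs, or even for the binary symmetric channel. Concatenated codes attain $E_r(R)$ under maximum-likelihood decoding \cite{Thommesen}, but that result supplies no efficient decoder. The error bounds for polar codes \cite{Arikan09,ArikanTelatar,GRY} have the form $\exp(-n^\beta)$ with $\beta<1$, which is exponent zero on the present scale.

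\subsection{Massey's example}
The following example, due to Massey \cite{Massey}, is the point of departure of Ar{\i}kan's work on channel combining and splitting \cite{Arikan05}. We describe it in terms of information densities.

\begin{Example}\label{ex:massey}
A quaternary erasure channel carries two bits, which are erased together or received together. With uniform inputs, each bit sees a binary erasure channel, and the two information densities satisfy
\begin{align*}
\imath_1=\imath_2=\imath/2 .
\end{align*}
Give each bit the rate $R/2$. Each subchannel then has half the gap to capacity and a {\sl quarter} of the dispersion. The ratio in \eqref{eq:quadratic} is unchanged, so each half is as reliable as the whole. If the two bits were erased independently, each would have half the dispersion, and hence only half the exponent, of the pair.
\end{Example}

The equality $\imath_1=\imath_2$ appears to be a peculiarity of this channel. We show that an approximate form of it holds for every channel of positive dispersion, once enough copies are combined.

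\subsection{Outline}
Ar{\i}kan \cite{Arikan05} asked whether an arbitrary DMC can be split so as to improve its cutoff rate or its reliability-complexity tradeoff, and how far such improvements can go. Polarization \cite{Arikan09} raises the cutoff rate to capacity. Our main result answers the question about reliability in the limit of rates near capacity.

\begin{Theorem}\label{thm:main}
Let $W$ be a DMC with $V>0$, or the power-constrained AWGN channel. For every $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. For every $R\in(C-\delta_0,C)$ and all sufficiently large $n$, there is a multi-level code of length $n$ and rate at least $R$, with a one-pass successive cancellation decoder, whose average error probability satisfies
\begin{align*}
P_e\le \exp\{-(1-\eta)\,nE(R)\}.
\end{align*}
Encoding and decoding take time $O(n)$ in the worst case. The implied constant and the least admissible $n$ depend on $W$, $\eta$ and $R$.
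\end{Theorem}

Time is measured on a random-access machine with logarithmic word size that holds a description of the code. In the Gaussian case the decoder reads the channel outputs through a finite scalar quantizer that does not depend on $n$.

Section~\ref{sec:split} extends Example~\ref{ex:massey} to general channels. Section~\ref{sec:code} builds a multi-level code on the resulting subchannels and proves Theorem~\ref{thm:main} for DMCs. Section~\ref{sec:gauss} treats the Gaussian channel.

\section{Splitting into correlated subchannels}\label{sec:split}
In this section $W$ is a DMC with an arbitrary input distribution $P$, or the AWGN channel with Gaussian $P$. In both cases $\imath=\imath(X;Y)$ has an {\sl exponential moment}: $\Ex e^{\theta|\imath|}<\infty$ for some $\theta>0$. We write $\sd$ for standard deviation.

A {\sl splitting} of $k$ copies of $W$ consists of independent random variables $U_l\sim Q_l$, $1\le l\le L$, and a label map $f$ such that $X^k=f(U_1,\ldots,U_L)$ is i.i.d.\ with law $P$. As in \cite{Imai,Arikan05}, the $l$th subchannel has input $U_l$ and output $(Y^k,U_1,\ldots,U_{l-1})$. We do not require $f$ to be one-to-one. The information density of the $l$th subchannel is
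\begin{align*}
\imath_l=\ln\frac{p(Y^k|U_1,\ldots,U_l)}{p(Y^k|U_1,\ldots,U_{l-1})},
\qquad I_l=\Ex\,\imath_l .
\end{align*}
These densities add up to $S=\sum_{r=1}^k\imath(X_r;Y_r)$. In particular $\sum_l I_l=kI(X;Y)$, so splitting loses no mutual information.

\begin{Theorem}\label{thm:split}
Suppose that $v=\Var\imath>0$. For every $L\ge2$ and $\epsilon>0$ there are an integer $k$ and a splitting of $k$ copies of $W$ into $L$ subchannels such that
\begin{align*}
\sd(\imath_l-S/L)\le\epsilon\sqrt{kv},\qquad 1\le l\le L .
\end{align*}
Each $\imath_l$ has an exponential moment. For a DMC, each $U_l$ takes finitely many values.
\end{Theorem}

Thus every subchannel has variance close to $kv/L^2$. This is best possible, since $\sum_l\sd(\imath_l)\ge\sd(S)=\sqrt{kv}$ for any splitting. The closest earlier result that we know is that the two densities produced by the polar transform have nonnegative covariance \cite{Varentropy}.

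The proof repeatedly splits off the far upper tail of the information density, each time on a much longer block. One tail is only weakly correlated with $S$. However, the parts of the tails that are proportional to $S$ add up coherently, while the remaining parts do not. The use of many rare events is reminiscent of the tribes function \cite{BenOrLinial}, and the effect is a form of superconcentration \cite{Chatterjee}.

\subsection{Splitting off a tail}
Take any channel with input $X$, output $Y$ and information density $\imath$. Generate its input as follows. Let $Z=(X(1),\ldots,X(M))$ be a table of independent samples from the law of $X$. Let $X'$ be uniform on $\{1,\ldots,M\}$ and independent of $Z$, and put $X=X(X')$. This does not change the law of $(X,Y)$. The information density between $Z$ and $Y$ is
\begin{align*}
\xi=\ln\frac1M\sum_{a=1}^M e^{\imath(X(a);Y)} ,
\end{align*}
and that between $X'$ and $(Y,Z)$ is $\imath-\xi$.

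\begin{Lemma}\label{lem:tail}
For every $M\ge1$ and $u\ge0$,
\begin{align*}
\Pr\{|\xi-(\imath-\ln M)^+|>u\}\le 3e^{-u}.
\end{align*}
\end{Lemma}
\begin{Proof}
Write $e^\xi=e^{\imath}/M+A$, where $A\ge0$ collects the entries that were not sent. These are independent of $Y$, so $\Ex A\le1$. We have $\xi\le(\imath-\ln M)^++\ln(1+A)$, and $\Pr\{\ln(1+A)>u\}\le2e^{-u}$ by Markov's inequality.

In the other direction, $\xi\ge\imath-\ln M$ always. Hence $\xi<(\imath-\ln M)^+-u$ implies $\xi<-u$. This has probability at most $e^{-u}$, because every information density satisfies $\Ex e^{-\xi}\le1$.
\end{Proof}

Consequently the density of the residual channel $X'\to(Y,Z)$ is $\min(\imath,\ln M)$, up to an error whose second moment is bounded by an absolute constant.

\subsection{Proof of Theorem~\ref{thm:split}}
Let $G$ be standard normal. Fix $\tau\ge2$ and put
\begin{align*}
\alpha=\Pr\{G>\tau\},\qquad \beta=\Var\min(G,\tau).
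\end{align*}
Integration by parts gives $\Cov(G,(G-\tau)^+)=\alpha$. Since $\Pr\{G>\tau+u\}\le\alpha e^{-\tau u}$ for $u\ge0$, we also have
\begin{align*}
\alpha^2\le\Var(G-\tau)^+\le2\alpha/\tau^2 ,
\end{align*}
where the lower bound is the Cauchy--Schwarz inequality. Now $\beta=1-2\alpha+\Var(G-\tau)^+$. It follows that $1-\beta\ge\alpha$ and $0\le\beta-(1-\alpha)^2\le2\alpha/\tau^2$. Using $t\beta^{t-1}\le1/(1-\beta)$, we get for all integers $t\ge0$
\begin{align}\label{eq:small}
0\le\beta^t-(1-\alpha)^{2t}\le\frac{2\alpha}{\tau^2}\,t\beta^{t-1}\le\frac{2}{\tau^2}.
\end{align}

We construct the splitting in rounds. After $t$ rounds there are $k_t$ channel uses, whose inputs are i.i.d.\ with law $P$. These inputs are a function of independent variables $Z_1,\ldots,Z_t$ and $X^{(t)}$. For $0\le r\le t$ let
\begin{align*}
S_r=\ln\frac{p(Y^{k_t}|X^{k_t})}{p(Y^{k_t}|Z_1,\ldots,Z_r)} ,
\end{align*}
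and put
\begin{align*}
v_r=\frac{\Var S_r}{k_tv},\qquad c_r=\frac{\Cov(S_r,S_0)}{k_tv}.
\end{align*}
Then $S_t$ is the information density of the residual channel $X^{(t)}\to(Y^{k_t},Z_1,\ldots,Z_t)$. Initially $k_0=1$, $X^{(0)}=X$ and $v_0=c_0=1$.

In round $t+1$ take $h$ independent copies of this system, so that $k_{t+1}=hk_t$. From now on each of $Z_1,\ldots,Z_t,X^{(t)}$ denotes the tuple of its $h$ copies. Each $S_r$ becomes a sum of $h$ i.i.d.\ terms, and $v_r$, $c_r$ do not change. Apply the table construction to the residual channel of the combined system, with
\begin{align*}
M=\big\lceil\exp\{\Ex S_t+\tau\sd(S_t)\}\big\rceil .
\end{align*}
Call the table $Z_{t+1}$ and the index $X^{(t+1)}$. They are independent of each other and of $Z_1,\ldots,Z_t$. The joint law of all earlier variables is preserved.

Let $A_h$ and $B_h$ be $S_t$ and $S_0$, normalized to mean zero and variance one. By Lemma~\ref{lem:tail},
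\begin{align*}
\frac{S_{t+1}-\Ex S_t}{\sqrt{k_{t+1}v}}-\sqrt{v_t}\,\min(A_h,\tau)\longrightarrow0
\end{align*}
in mean square as $h\to\infty$. By the central limit theorem, $(A_h,B_h)$ converges in law to a pair of standard normal variables with covariance $c_t/\sqrt{v_t}$. The second moments also converge, so $A_h^2$ and $B_h^2$ are uniformly integrable. Therefore
\begin{align}\label{eq:recursion}
v_{t+1}\to\beta v_t,\qquad c_{t+1}\to(1-\alpha)c_t .
\end{align}
In particular $v_{t+1}>0$ for large $h$, and the construction can be continued.

For $0\le l<L$ let $t_l$ be the least $t$ with $(1-\alpha)^t\le1-l/L$. Then
\begin{align}\label{eq:times}
0\le 1-l/L-(1-\alpha)^{t_l}\le\alpha .
\end{align}
Carry out $T=t_{L-1}$ rounds and put $k=k_T$, so that $S=S_0$. By \eqref{eq:recursion}, if $h$ is large enough in each round, then $v_t$ and $c_t$ are as close as we wish to $\beta^t$ and $(1-\alpha)^t$ for all $t\le T$. Together with \eqref{eq:small}, this gives
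\begin{align}
\frac{\Var(S_t-(1-\alpha)^tS)}{kv}&=v_t-2(1-\alpha)^tc_t+(1-\alpha)^{2t}\notag\\
&\le 4/\tau^2 .\label{eq:linear}
\end{align}

Let $U_l=(Z_t:t_{l-1}<t\le t_l)$ for $l<L$, and let $U_L=X^{(T)}$. Then $\imath_l=S_{t_{l-1}}-S_{t_l}$ for $l<L$, and $\imath_L=S_T$. By \eqref{eq:times} and \eqref{eq:linear},
\begin{align*}
\sd(\imath_l-S/L)\le(4/\tau+\alpha)\sqrt{kv},
\end{align*}
which is at most $\epsilon\sqrt{kv}$ for large $\tau$. Lemma~\ref{lem:tail} shows by induction that every $S_t$, and hence every $\imath_l$, has an exponential moment. Finite alphabets remain finite in each round. \hfill$\square$

\section{Staggered multi-level coding}\label{sec:code}
We now prove Theorem~\ref{thm:main} for a DMC.

In ordinary multi-level concatenation, the symbol of one level in one inner block is lost when the noise in that block crosses a threshold. Each level has its own threshold, and so must be protected against its own worst distribution of noise among the blocks. This accounts for the factor $1/4$.

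We put one symbol from each of the $L$ subchannels into a level, with equally spaced thresholds. The loss in a block then grows linearly with the noise over a wide range, and the levels that carry most of the redundancy share one worst case. The arrangement resembles Foschini's diagonal layering \cite{Foschini}.

\subsection{Parameters}
Fix an integer $m\ge2$ and let $L=m^2$. Apply Theorem~\ref{thm:split} to a capacity-achieving $P$ with $\Var\imath=V$, taking $\epsilon<1/(mL)$. Then $\sum_lI_l=kC$ and
\begin{align}\label{eq:sigma}
\sd(\imath_l)<\sigma:=\Big(1+\frac1m\Big)\frac{\sqrt{kV}}{L}.
\end{align}
Hence there is $\theta_0>0$ such that $\ln\Ex e^{-\theta(\imath_l-I_l)}\le\theta^2\sigma^2/2$ for $0\le\theta\le\theta_0$ and all $l$. Put $B=2/\theta_0$, and let $\imath_l^{(b)}$ be a sum of $b$ independent copies of $\imath_l$. The Chernoff bound with $\theta=y/(\sigma^2+y/\theta_0)$ gives, for all $y>0$,
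\begin{align}\label{eq:chernoff}
\Pr\{\imath_l^{(b)}<b(I_l-y)\}\le e^{-b\psi(y)},\quad
\psi(y)=\frac{y^2}{2\sigma^2+By}.
\end{align}

None of $L$, $k$, $\sigma$, $B$ depends on the rate. Given $\delta=C-R>0$, define
\begin{align}\label{eq:Delta}
\Delta=\frac{k\delta}{L(2m+\ln m+9)},\qquad
F=\frac{2(m-1)^2\Delta^2}{\sigma^2}.
\end{align}
We shall approach the exponent
\begin{align}\label{eq:target}
\frac Fk=\Big(\frac{m-1}{m+1}\Big)^2\Big(\frac{2m}{2m+\ln m+9}\Big)^2\,\frac{\delta^2}{2V}.
\end{align}

\subsection{The inner label map}
An inner block consists of $b$ uses of the combined channel, that is, $bk$ uses of $W$. Its label is an array of {\sl letters}, each of $a=\lfloor b\Delta/\ln2\rfloor$ bits. There is one letter for each pair $(l,j)$ with
\begin{align*}
1\le l\le L,\qquad m\le j<\lfloor I_l/\Delta\rfloor .
\end{align*}
The letters $(l,\cdot)$ together select a word of length $b$ from a codebook for subchannel $l$. If there are no such letters, the codebook has one word. The $L$ selected words are mapped to channel inputs by applying $f$ coordinatewise. For the moment the codebooks are random, with independent entries drawn from $Q_l$.

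Assign the letter $(l,j)$ to {\sl level} $s=l+j$. Let $\Lambda$ be the number of nonempty levels; it does not depend on $b$. Every letter of level $s$ has
\begin{align*}
j\ge i_s:=\max(m,s-L).
\end{align*}

The inner decoder for level $s$ is given the output of the block and the letters of all lower levels. It goes through $l=1,\ldots,\min(L,s-m)$ in increasing order, with $j=s-l$.
\begin{itemize}
\item If $j\ge\lfloor I_l/\Delta\rfloor$, all letters of subchannel $l$ are known, and so is its word.
\item Otherwise, the {\sl candidates} are the words that agree with the known letters. There are at most $e^{b(I_l-j\Delta)}$ of them. A candidate {\sl passes} if its density $\imath_l^{(b)}$, computed with the words found for subchannels $1,\ldots,l-1$, is at least $b(I_l-y_j)$, where
\begin{align*}
y_j=(1-1/m)\,j\Delta .
\end{align*}
An undefined density counts as a failure. If exactly one candidate passes, the decoder accepts it and reports its letter $(l,j)$. If not, it erases this letter and all remaining letters of the level, and stops.
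\end{itemize}
This is Shannon's threshold test \cite{Shannon57}. Define the {\sl damage} $D_s$ as the number of erased letters plus twice the number of wrong letters, when the label is uniform and the lower levels are supplied correctly.

\begin{Lemma}\label{lem:damage}
Let $K=(2Lm^2B+4Lm^3)/\sigma^2$ and
\begin{align*}
\rho_s=\min\Big\{\frac{m^2}{i_s-1},\ \frac{4m^2L}{i_s^2}\Big\}+\frac{K\Delta}{i_s}.
\end{align*}
Then, for every $b$ and $s$, on average over the codebooks,
\begin{align}\label{eq:mgf}
\Ex\exp\{bFD_s/\rho_s\}\le2L+1 .
\end{align}
Moreover, if $\delta$ is small enough (depending only on $W$ and $m$),
\begin{align}\label{eq:sum}
\sum_s\rho_s\le L(m+\ln m+7)+1 .
\end{align}
\end{Lemma}
\begin{Proof}
Write $i=i_s$. For a letter $(l,j)$ of level $s$, consider the test made with the true words of subchannels $1,\ldots,l-1$. Let ${\cal A}_j$ be the event that the true word fails, and ${\cal B}_j$ the event that another candidate passes.

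The transmitted words are independent with i.i.d.\ entries, so $\Pr({\cal A}_j)\le e^{-b\psi(y_j)}$ by \eqref{eq:chernoff}. Any other candidate is independent of the output and of the earlier words. Its density therefore satisfies $\Ex\exp\imath_l^{(b)}\le1$. By Markov's inequality and the union bound,
\begin{align*}
\Pr({\cal B}_j)\le e^{b(I_l-j\Delta)-b(I_l-y_j)}\le e^{-bi\Delta/m}.
\end{align*}

Always $D_s\le2L$. If no ${\cal B}_j$ occurs, there are no wrong letters. In that case $D_s=0$ unless some ${\cal A}_j$ occurs, and the first such event erases only letters with second index between $i$ and $j$. There are at most $d_j=\min(j-i+1,L)$ of these. Hence the left side of \eqref{eq:mgf} is at most
\begin{align*}
1+\sum_j e^{b(Fd_j/\rho_s-\psi(y_j))}+L\,e^{b(2LF/\rho_s-i\Delta/m)} ,
\end{align*}
where the sum has at most $L$ terms.

We check that no exponent here is positive. By \eqref{eq:chernoff} and \eqref{eq:Delta},
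\begin{align*}
\frac{Fd_j}{\psi(y_j)}\le\frac{4m^2d_j}{j^2}+\frac{2Lm^2B\Delta}{\sigma^2 i}.
\end{align*}
This is at most $\rho_s$, because $j^2\ge4(i-1)(j-i+1)$ and $j\ge i$. Also $2LFm/(i\Delta)\le4Lm^3\Delta/(\sigma^2i)\le\rho_s$. This proves \eqref{eq:mgf}.

For \eqref{eq:sum}, note that $i_s=m$ for the $L$ levels $m<s\le m+L$. Each larger value of $i_s$ occurs at most once, and $i_s\le kC/\Delta$. The first terms of the $\rho_s$ thus add up to at most
\begin{align*}
&\frac{Lm^2}{m-1}+\sum_{i=m+1}^{L}\frac{m^2}{i-1}+\sum_{i>L}\frac{4m^2L}{i^2}\\
&\qquad\le L(m+2)+L(1+\ln m)+4L .
\end{align*}
The second terms add up to $O(\Delta\ln(1/\Delta))$, which is below $1$ for small $\delta$.
\end{Proof}

\subsection{The outer codes}
We use the nearly MDS codes of Guruswami and Indyk \cite{GI}, which build on \cite{AEL}. We recall the construction in order to have all large lengths available.

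\begin{Lemma}\label{lem:outer}
Let $\epsilon>0$ and $0<\rho<1-\epsilon$. For all sufficiently large $a$, and then all sufficiently large $N$, there is a code of length $N$ over $\{0,1\}^a$ with rate at least $1-\rho-\epsilon$ and the following properties. It is encoded in time $O(N)$. Its decoder runs in time $O(N)$ and succeeds whenever the number of erasures plus twice the number of errors is at most $\rho N$.
\end{Lemma}
\begin{Proof}
Append to the message its syndrome under a high-rate expander code \cite{SipserSpielman}, and protect the syndrome by Spielman's code \cite{Spielman}. This gives a linear-time binary precode of rate at least $1-\epsilon/4$ that corrects a fraction $\gamma=\gamma(\epsilon)>0$ of errors.

Cut the precoded word into $N$ equal pieces. Encode each with a Reed--Solomon code of length $d$ and redundancy $\lfloor(\rho+\epsilon/4)d\rfloor$. Take a $d$-regular bipartite Ramanujan multigraph with $N$ vertices on each side \cite{MSS}. Place each Reed--Solomon word on the edges at one left vertex, and let the edges at a right vertex form one code symbol.

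Give weight $1$ to erased symbols and $2$ to wrong ones. The nontrivial singular values of the graph are at most $2\sqrt d$. By Chebyshev's inequality, at most a fraction $256/(d\epsilon^2)$ of the left vertices see an average weight above $\rho+\epsilon/4$. All other pieces are decoded correctly. For large $d$ this fraction is below $\gamma$, and the precode corrects the rest. Interleaving copies of this code, and padding, gives every large $a$ at a further rate loss of at most $\epsilon/4$.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:main} for a DMC}
Choose $m$ so that the right side of \eqref{eq:target} exceeds $(1-\eta/2)\delta^2/2V$. Choose $\delta_0$ so that, for $\delta<\delta_0$, both \eqref{eq:sum} and
\begin{align}\label{eq:strict}
F/k>(1-\eta)E(R)
\end{align}
hold. This is possible by \eqref{eq:quadratic}. Fix such a $\delta$. We next choose $b$ large, and only then let $n$ grow.

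Summing \eqref{eq:mgf} over the levels shows that there are fixed codebooks for which
\begin{align}\label{eq:fixed}
\Ex\exp\{bFD_s/\rho_s\}\le\Lambda(2L+1)\quad\text{for all }s .
\end{align}
Use them in each of $N=\lfloor n/(bk)\rfloor$ inner blocks, and leave the remaining channel uses idle.

Suppose that level $s$ has $L_s$ letters per block. Its $NL_s$ letters form a word of the code of Lemma~\ref{lem:outer}, with $\rho=\rho_s/L_s$ and $\epsilon=1/(L\Lambda)$. If $\rho\ge1-\epsilon$, the level is instead fixed to a known word. These parameters do not depend on $b$, so the lemma applies once $b$ is large. Add to every letter an independent uniform offset, known at both ends. The decoder handles the levels in increasing order. For each level it runs the inner decoder on every block, removes the offsets, and decodes the outer code.

{\sl Rate.} A block has at least $kC/\Delta-L(m+1)$ letters. By \eqref{eq:sum} and \eqref{eq:Delta}, the number of information letters per block is at least
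\begin{align*}
\frac{kC}{\Delta}-L(2m+\ln m+8)-2=\frac{kR}{\Delta}+L-2 .
\end{align*}
Each letter carries at least $b\Delta-\ln2$ nats, and $L\ge4$. So the rate exceeds $R$ for large $b$ and $n$.

{\sl Error probability.} The offsets make the labels of the blocks independent and uniform. For each $s$, the damages $D_{s,1},\ldots,D_{s,N}$ in the $N$ blocks are therefore independent copies of $D_s$. If $\sum_\nu D_{s,\nu}\le N\rho_s$ for every $s$, then by induction every level is decoded correctly. Markov's inequality and \eqref{eq:fixed} give
\begin{align*}
P_e\le\Lambda\,\big[\Lambda(2L+1)\big]^N e^{-NbF}.
\end{align*}
Some fixed choice of offsets satisfies the same bound. As $n\to\infty$, the exponent of this bound tends to
\begin{align*}
\frac Fk-\frac{\ln[\Lambda(2L+1)]}{bk},
\end{align*}
which exceeds $(1-\eta)E(R)$ for large $b$, by \eqref{eq:strict}.

{\sl Complexity.} The numbers $b$, $k$ and $\Lambda$ do not depend on $n$. The inner map and the inner decoders are thus finite tables, and there are at most $\Lambda$ outer codes, each of length $O(n)$. The total time is $O(n)$. \hfill$\square$

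\section{The Gaussian channel}\label{sec:gauss}
For the AWGN channel take $P={\cal N}(0,\Gamma)$, so that
\begin{align*}
\imath(x;y)=C+\frac{y^2}{2(1+\Gamma)}-\frac{(y-x)^2}{2}.
\end{align*}
Two things need attention: the codewords must obey the power constraint, and $\Var\imath$ is larger than $V$. Both are dealt with by keeping the inner words in a thin shell, as in \cite[Ch.~7]{Gallager}.

On $k$ channel uses let
\begin{align*}
H=\frac{\|X^k\|^2-k\Gamma}{2(1+\Gamma)} .
\end{align*}
Then $\Ex H=0$, and a direct calculation gives $\Var(S-H)=kV$. With $\epsilon$ small enough in Theorem~\ref{thm:split}, we have $\sd(\imath_l-H/L)<\sigma$, with $\sigma$ as in \eqref{eq:sigma}. Thus \eqref{eq:chernoff} holds for $\imath_l-H/L$ in place of $\imath_l$, for a suitable $B$. Keep all other parameters as they were.

Draw $b^2$ independent {\sl versions} of the set of $L$ codebooks. For a given label, the encoder uses the first version for which the sum $H^{(b)}$ of $H$ over the block lies in $[-\sqrt b,0]$. If there is none, it sends the zero word. Every block then has energy at most $bk\Gamma$. By the central limit theorem each version qualifies with probability bounded away from zero, so the zero word is sent with probability $e^{-\Omega(b^2)}$.

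In its first test for a level, the inner decoder takes the candidates from all versions. It tests each with the earlier words of the same version, whose indices are already known. In later tests it keeps the version that it has accepted. The tests still use $\imath_l^{(b)}$.

To bound the probability of an event, we sum over the $b^2$ possible versions. For each we use the experiment in which that version is sent unconditionally. If $H^{(b)}\ge-\sqrt b$ and the true word fails, then
\begin{align*}
\imath_l^{(b)}-H^{(b)}/L<b(I_l-y_j)+\sqrt b .
\end{align*}
Hence $\Pr({\cal A}_j)\le e^{-b\psi(y_j)+o(b)}$. Every false candidate is still independent of the output and of the words with which it is tested, so $\Pr({\cal B}_j)\le b^4e^{-bi_s\Delta/m}$. These bounds exclude the case of the zero word, which contributes $e^{O(b)-\Omega(b^2)}$ to the expectation in \eqref{eq:mgf}. The proof of Lemma~\ref{lem:damage} now gives \eqref{eq:mgf} and \eqref{eq:fixed} with right sides $e^{o(b)}$.

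Fix $b$ and the codebooks. There are finitely many inner words and finitely many inner decision rules. Each rule is a measurable map from $\mathbb{R}^{bk}$ to a finite set. It can therefore be approximated, with arbitrarily small probability of disagreement, by a rule that sees the outputs only through a fine enough finite scalar quantizer. Since $D_s\le2L$, we can do this while increasing the expectations in \eqref{eq:fixed} by at most $1$.

The rest of the proof is unchanged and gives the exponent $F/k-o(1)$ as $b\to\infty$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Concluding remarks}
The correlation in Massey's example can be reproduced, to any accuracy in mean square, on every DMC of positive dispersion and on the Gaussian channel. As a result, independent outer codes with one pass of successive cancellation lose a vanishing fraction of the error exponent as the rate approaches capacity. By \eqref{eq:quadratic}, no code does better in this limit, whatever its complexity.

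The result is asymptotic. The number $k$ of combined copies grows very quickly as $\eta$ decreases, so $\delta_0$ is very small. As in Forney's scheme, the inner decoders are exhaustive, and the constant in the running time is far too large for practical use. The inner map and the offsets are obtained by random choice.

We have not shown that $E(R)$ itself can be attained in polynomial time at a fixed rate. Our method is tied to rates near capacity because Theorem~\ref{thm:split} controls only second moments. It would be interesting to know how much of the correlation can be kept at the level of large deviations, since this would determine what the method gives farther from capacity.

\end{document}
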